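# Random matrix discrepancy – hard spectral edges and a computational gap at every aspect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent $d\times d$ GOE matrices with $n/d^2\to\alpha$, the random matrix discrepancy problem asks for signs that minimize the operator norm of the normalized signed sum. Random signs give $2$. Stable algorithms are known to miss the optimum for large $\alpha$. For small $\alpha$, Stojnic recently predicted that this gap is small or absent.

We prove that the gap never closes. (i) For every $\alpha>0$, the limiting spectrum of every near-optimal signing has a hard edge. (ii) For every $\alpha>0$, stable algorithms, online algorithms and rounded polynomials of degree $o(n)$ stay a positive distance above the optimum. (iii) As $\alpha\to0$, the optimum improves on random signs by order $\alpha^{1/3}$, and these algorithms recover a vanishing fraction of the improvement. (iv) The negative Hopfield proxy is a strict upper bound for every $\alpha$.

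The proofs of (i) and (ii) do not use the value of the optimum. They apply when the signings are restricted to an arbitrary subset of the cube, provided that the optimum stays below $2$.

**Index Terms:** Matrix discrepancy; Statistical-computational gap; Loop equations; Free convolution.

## 1 Introduction

Binary perceptrons are standard examples of random problems whose solutions appear hard to find well before they cease to exist. The symmetric binary perceptron (SBP) asks for a signed sum of Gaussian vectors with small maximum norm. Replacing the vectors by symmetric matrices, and the maximum norm by the operator norm, gives random matrix discrepancy.

For the matrix problem, a statistical-computational gap has been established when the matrices are numerous. Stojnic [20] raised the possibility that it disappears when they are few. We show that it is present throughout the proportional regime. As usual for random optimization, hardness here means unconditional failure of specified classes of algorithms, defined in Section 2.2.

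### 1.1 Relevant prior work

***Vector discrepancy.*** The SBP capacity equals its first moment bound, and typical solutions are isolated [1, 3, 18]. Isolation was extended to other perceptrons in [10]. It rests on a comparison that we also use: flipping an $\varepsilon$ fraction of the signs offers entropy of order $\varepsilon\log(1/\varepsilon)$, while remaining feasible costs a smaller power of $\varepsilon$. Overlap gap arguments [9, 19] give barriers for stable and online SBP algorithms [7, 8]. Huang, Sellke and Sun [13] characterize what Lipschitz algorithms achieve in perceptron models. In these perceptron results the constraints act on independent coordinates.

***Matrix discrepancy.*** Kunisky and Zhang [15] introduced the random problem. Maillard [16] computed the first moment bound and proved satisfiability for large $\alpha$. Under a technical hypothesis he also showed that the second moment method fails in part of the phase diagram, and he asked whether the solution space is frozen. Chen and El Alaoui [6] gave an algorithm with value below $2$ for every $\alpha$, with a gain of order $\sqrt\alpha$ for small $\alpha$.

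Kızıldağ and Li [14] obtained the closest hardness result. For sufficiently large $\alpha$, the best stable and online algorithms reach values of order $(\alpha\log\alpha)^{-1/2}$ and $\alpha^{-1/2}$, while the optimum is exponentially small in $\alpha$. Stojnic [20] analyzed a negative Hopfield proxy and tested a barrier algorithm. These led him to the prediction of a small or vanishing gap at low $\alpha$.

### 1.2 Our contributions

Let $\kappa_n$ denote the expected optimum.

- *A gap at every $\alpha$:* For each $\alpha>0$ there is $\delta>0$ such that stable and online algorithms reach $\kappa_n+\delta$ with vanishing probability. This holds over any set of allowed signings with $\limsup\kappa_n<2$. (See Theorem 7.)
- *Hard edges:* All near-optimal spectra satisfy a family of loop inequalities. These force an edge singularity at least as strong as that of an inverse square root density. (See Theorems 2 and 3.)
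- *Geometry:* Within a small Hamming ball, the near-optimal signings occupy boundedly many balls of any prescribed smaller radius. (See Corollary 2.)
- *Small $\alpha$:* The optimal gain $2-\kappa_n$ has order $\alpha^{1/3}$. Stable and online algorithms gain $O((\alpha^2\log(1/\alpha))^{2/11})$, which is of smaller order. (See Theorem 8.)
- *Proxy model:* The proxy of [20] strictly exceeds the optimum for every $\alpha$. (See Corollary 1.)

A standard overlap gap argument counts configurations at a known objective value. We replace knowledge of that value by an optimality condition, Theorem 2, which is the main new tool. The use of many replicas to overcome a union bound follows Subag [21] and Huang and Sellke [11]. The lower bound on success along a chain of instances is a version of an argument in [12], and the resampling argument for online algorithms follows [8].

## 2 Mathematical setup

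### 2.1 Optimization and Gibbs formulations

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. An instance $\mathcal A=(A_1,\dots,A_n)$ consists of independent GOE matrices. We fix $n=n(d)$ with $n/d^2\to\alpha\in(0,\infty)$. All estimates are for sufficiently large $d$.

For a symmetric matrix $S$, let $\|S\|$ be its operator norm and $\mu_S$ its empirical spectral measure. Put $\tau=d^{-1}\mathrm{Tr}$ and $|S|=\tau(S^2)^{1/2}$. Gradients refer to the inner product $\tau(SS')$. We write $d_H$ for normalized Hamming distance and $\mathcal W_2$ for quadratic Wasserstein distance.

Let $\mathbb B^n=\{\pm n^{-1/2}\}^n$ and let $\mathcal X\subseteq\mathbb B^n$ be nonempty and deterministic. Set
$$
W(x)=\sum_{i=1}^n x_iA_i,\qquad \mu_x=\mu_{W(x)},\qquad \kappa_n=\mathbb E\min_{x\in\mathcal X}\|W(x)\|.
$$
A signing $x$ is *$\delta$-optimal* if $x\in\mathcal X$ and $\|W(x)\|\le\kappa_n+\delta$.

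For a Lipschitz function $F$ and $\beta>0$, let $\langle\cdot\rangle$ denote the average over independent samples $x^1,x^2\in\mathcal X$ with weights proportional to
$$
\exp\big(-\tfrac12\beta d^2F(W(x))\big).
$$
We write $W^j=W(x^j)$ and $R=x^1\cdot x^2$.

### 2.2 Stable and online algorithms – computational gaps

An algorithm is a measurable map $\hat x(\mathcal A)\in\mathbb B^n$, which may also use an independent random seed. Its running time is unrestricted. It is *online* if $\hat x_i$ depends only on $A_1,\dots,A_i$ and the seed.

Let $\mathcal A^t=e^{-t}\mathcal A+\sqrt{1-e^{-2t}}\,\mathcal A'$, where $\mathcal A'$ is an independent instance. Using the same seed in both runs, put
$$
q(t,r)=\mathbb P\big(d_H(\hat x(\mathcal A),\hat x(\mathcal A^t))>r\big).
$$
A sequence of algorithms is *stable* if for every $r>0$ there are $t_n\in(0,1]$ with $nt_n\to\infty$ and $q(t_n,r)\to0$. This class contains the stable algorithms of [14, Definition 2.3].

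It also contains rounded low-degree polynomials. Let $f(\mathcal A)\in\mathbb R^n$ have degree at most $D$, where $1\le D=o(n)$, and let $\mathbb E\|f\|_2^2=O(n)$. Set $\hat x_i=n^{-1/2}\,\mathrm{sign}(f_i-U_i)$ with independent $U_i$ uniform on $[-1,1]$. The Hermite expansion gives $\mathbb E\|f(\mathcal A)-f(\mathcal A^t)\|_2^2\le2Dt\,\mathbb E\|f\|_2^2$. Hence $q(t,r)=O(\sqrt{Dt}/r)$, and $t_n=(Dn)^{-1/2}$ works.

### 2.3 Random matrix basics

Let $\sigma_\varepsilon$ be the semicircle law of variance $\varepsilon$, let $\sigma=\sigma_1$, and put $G_\mu(\zeta)=\int(\zeta-\lambda)^{-1}d\mu(\lambda)$. We use four groups of known facts; see [2] for background.

**(F1) Concentration.** If $f(\mathcal A)$ is $L$-Lipschitz for the norm $(\sum_i|A_i|^2)^{1/2}$, each tail of $f-\mathbb Ef$ at level $u$ is at most $e^{-d^2u^2/(4L^2)}$. Moreover,
$$
\|S\|\le\sqrt d\,|S|,\qquad \mathcal W_2(\mu_S,\mu_{S'})\le|S-S'|,\qquad |h(S)-h(S')|\le\mathrm{Lip}(h)|S-S'|.
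$$
In particular, the optimum concentrates around $\kappa_n$. Also $\mathbb E\|A_1\|\to2$, and with probability $1-o(1)$ we have $|W(v)|\le(2+\sqrt{2\alpha})\|v\|_2$ for all $v\in\mathbb R^n$.

**(F2) Large deviations** [4]. In the weak topology, $\mu_{A_1}$ satisfies a large deviation principle with speed $d^2$ and a good rate function $I$. Expanding the logarithmic energy around $\sigma$ gives
$$
I(\nu)=\int V\,d\nu+\frac12\int_0^\infty|\hat\nu(t)-\hat\sigma(t)|^2\,\frac{dt}{t},
$$
where $V=0$ on $[-2,2]$ and $V(\lambda)=\frac12\int_2^{|\lambda|}\sqrt{u^2-4}\,du$ elsewhere. Markov's inequality, Parseval's identity and Cauchy–Schwarz give, for $\eta>0$ and $f\in H^1(\mathbb R)$,
$$
\nu(|\lambda|>2+\eta)\le CI(\nu)\eta^{-3/2},\qquad
\Big|\int f\,d(\nu-\sigma)\Big|^2\le CI(\nu)\|f\|_{L^2}\|f'\|_{L^2}.\tag{1}
$$

**(F3) First moment** [16, Proposition 2.1]. For $0<\kappa\le2$,
$$
-\lim d^{-2}\log\mathbb P(\|A_1\|\le\kappa)=\int_\kappa^2\frac{(4-u^2)^2}{32u}\,du\ \ge\ \frac{(2-\kappa)^3}{12}.
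$$
The integral diverges as $\kappa\to0$. A union bound therefore gives $\liminf\kappa_n>0$ and $\limsup(2-\kappa_n)\le(12\alpha\log2)^{1/3}$.

**(F4) Free convolution** [5, 17]. If $S_d$ is deterministic, $\mu_{S_d}\to\nu$ weakly and $Y$ is GOE, then $\mu_{S_d+\sqrt\varepsilon Y}\to\nu\boxplus\sigma_\varepsilon$ weakly in probability. For $\operatorname{Im}\zeta>0$, the transform $G=G_{\nu\boxplus\sigma_\varepsilon}$ satisfies
$$
G(\zeta)=G_\nu(\omega),\qquad \omega=\zeta-\varepsilon G(\zeta),\qquad \varepsilon\int\frac{d\nu(\lambda)}{|\omega-\lambda|^2}<1.\tag{2}
$$
The inequality follows from the two equations by taking imaginary parts. We write $\nu_\varepsilon$ for the law obtained by dilating $\nu$ by $\sqrt{1-\varepsilon}$ and then freely convolving with $\sigma_\varepsilon$.

## 3 Characterization of near-optimal spectra

The argument has four steps:

1. Finding a loop identity for the Gibbs measure.
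2. Determining a penalty that cannot lower the optimum.
3. Locating a hard edge.
4. Separating hard edges from free convolutions.

In Sections 3.2–3.4 we assume $\kappa_n\to\kappa\in(0,2)$. For $\mathcal X=\mathbb B^n$, all limit points of $\kappa_n$ lie in $(0,2)$ by (F3) and [6]. Section 6.1 gives an independent proof that they lie below $2$.

### 3.1 Finding a loop identity

For smooth $h$, set
$$
\mathcal D(\mu,h)=\iint\frac{h(\lambda)-h(\lambda')}{\lambda-\lambda'}\,d\mu(\lambda)\,d\mu(\lambda')-\int\lambda h(\lambda)\,d\mu(\lambda).
$$
The classical loop equation is $\mathcal D(\sigma,h)=0$. Under the Gibbs measure it acquires a two-replica correction.

**Theorem 1.** *For $h\in C_c^\infty(\mathbb R)$ and Lipschitz $F$,*
$$
\mathbb E\langle\mathcal D(\mu_{x^1},h)\rangle
=\beta\,\mathbb E\Big\langle\tau\big(\nabla F(W^1)\,[h(W^1)-Rh(W^2)]\big)\Big\rangle+O(1/d).\tag{3}
$$

*Proof.* In an orthonormal basis for $|\cdot|$, the coordinates of the $A_i$ are independent with variance $2/d^2$. The Gibbs weights are Lipschitz in these coordinates. Gaussian integration by parts gives
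$$
\mathbb E\langle\tau(W^1h(W^1))\rangle=\frac2{d^2}\mathbb E\langle\operatorname{div}h(W^1)\rangle
-\beta\,\mathbb E\Big\langle\tau\big(h(W^1)[\nabla F(W^1)-R\nabla F(W^2)]\big)\Big\rangle.
$$
The term containing $R$ comes from differentiating the partition function. The differential of $S\mapsto h(S)$ has eigenvalues $(h(\lambda_i)-h(\lambda_j))/(\lambda_i-\lambda_j)$ for $i\le j$, with $h'(\lambda_i)$ when $i=j$. Thus $2d^{-2}\operatorname{div}h(S)$ equals the double integral in $\mathcal D(\mu_S,h)$ plus $d^{-1}\int h'\,d\mu_S$. Exchanging the replicas in the last term gives (3). ∎

### 3.2 Determining an exact penalty

Call an odd $h\in C_c^\infty(\mathbb R)$ *admissible* if for some $s_0>0$,
$$
\max_{|\lambda|\le u}|h(\lambda)|=h(u)\ge s_0\tag{4}
$$
for all $u\in[\kappa-s_0,\kappa+s_0]$.

**Theorem 2.** *For every admissible $h$ there is $\theta>0$ such that*
$$
\liminf\ \mathbb E\min_{x\in\mathcal X}\big[\,\|W(x)\|+\theta\,\mathcal D(\mu_x,h)\big]\ge\kappa.
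$$
*Consequently, for each $\delta>0$, with probability at least $1-e^{-cd}$ all $\delta$-optimal signings satisfy $\mathcal D(\mu_x,h)\ge-3\delta/\theta$.*

*Proof.* Put $\Psi(S)=\mathcal D(\mu_S,h)$. We can write $\Psi(S)=\iint g\,d\mu_S\,d\mu_S$, where $g$ is symmetric and bounded together with all its derivatives. Hence
$$
\nabla\Psi(S)=\phi_S(S),\qquad \phi_S(\lambda)=2\int\partial_1g(\lambda,\lambda')\,d\mu_S(\lambda').
$$
By (F1), $\nabla\Psi$ is bounded and Lipschitz for $|\cdot|$, uniformly in $d$. Since $h$ is odd, $\Psi$ is even and $\nabla\Psi$ is odd.

Apply (3) to $F=\|\cdot\|+\theta\Psi$, where $\theta\sup|\Psi|\le s_0/8$. Fix $\beta>8\alpha/s_0$. The Gibbs mass of $\{F>\min F+s_0/4\}$ is at most $2^ne^{-\beta d^2s_0/8}=o(1)$. So, outside an event of probability $o(1)$ under $\mathbb E\langle\cdot\rangle$, both $\|W^1\|$ and $\|W^2\|$ lie in the range where (4) holds. All integrands below are bounded, so such exceptional events contribute $o(1)$.

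*The norm term.* Almost surely the gradient of the norm at $W^1$ is $Y^1=\pm d\,vv^T$, where $v$ is the unit eigenvector with eigenvalue $\pm\|W^1\|$. By oddness and (4),
$$
\tau(Y^1h(W^1))=h(\|W^1\|),\qquad |\tau(Y^1h(W^2))|\le\|h(W^2)\|\le h(\|W^2\|).
$$
The two replicas have the same law. Therefore
$$
\begin{aligned}
\mathbb E\big\langle\tau(Y^1[h(W^1)-Rh(W^2)])\big\rangle
&\ge\mathbb E\big\langle(1-|R|)\,h(\|W^2\|)\big\rangle-o(1)\\
&\ge s_0\,\mathbb E\langle1-|R|\rangle-o(1).
\end{aligned}\tag{5}
$$

*The penalty term.* Put $U^j=\nabla\Psi(W^j)$, $h^j=h(W^j)$ and $\varsigma=\operatorname{sign}R\in\{\pm1\}$. The symmetrization of $\tau(U^1[h^1-Rh^2])$ in the two replicas is
$$
\frac{|R|}2\,\tau\big((U^1-\varsigma U^2)(h^1-\varsigma h^2)\big)+\frac{1-|R|}2\,\tau(U^1h^1+U^2h^2).
$$
Both $\nabla\Psi$ and $h$ are odd and Lipschitz. By (F1), $|W^1-\varsigma W^2|^2\le C(1-|R|)$. The displayed expression therefore has absolute value at most $C_h(1-|R|)$, where $C_h$ does not depend on $\beta$ or $\theta$.

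Choose $\theta\le s_0/C_h$ as well. The norm term then dominates the penalty term, and (3) gives $\mathbb E\langle\Psi(W^1)\rangle\ge-o(1)$. The Gibbs entropy is at most $n\log2$, so
$$
\mathbb E\min_xF(W(x))\ge\mathbb E\langle F(W^1)\rangle-\frac{2n\log2}{\beta d^2}\ge\kappa-\frac{2\alpha\log2}\beta-o(1).
$$
Since $\theta$ does not depend on $\beta$, we may let $\beta\to\infty$. This proves the first assertion.

The minimum is $O(\sqrt d)$-Lipschitz. By (F1) it exceeds $\kappa_n-2\delta$ with probability at least $1-e^{-cd}$, which proves the second. ∎

### 3.3 Locating the hard edge

For a probability measure $\mu$ on $[-\kappa,\kappa]$ and $z>\kappa$, put $a=G_\mu(z)$, $b=-G_\mu(-z)$ and
$$
Q_\mu(z)=a^2+b^2-z(a+b)+2,\qquad P_\mu(z)=(z^2-\kappa^2)Q_\mu(z).
$$
Direct substitution gives
$$
Q_\mu(z)=\mathcal D\Big(\mu,\ \frac1{z-\lambda}-\frac1{z+\lambda}\Big).\tag{6}
$$
Let $\mathcal M_\kappa$ be the compact set of probability measures on $[-\kappa,\kappa]$ satisfying
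$$
P_\mu(z)\ge\tfrac12P_\mu(w)\qquad\text{whenever }\kappa<z<w.\tag{7}
$$

**Theorem 3.** *For every $\gamma>0$ there are $\delta,c>0$ such that, with probability at least $1-e^{-cd}$, every $\delta$-optimal signing satisfies $\mathcal W_2(\mu_x,\mathcal M_\kappa)\le\gamma$. Every $\mu\in\mathcal M_\kappa$ has a hard edge, in the sense that*
$$
\liminf_{z\downarrow\kappa}\ (z^2-\kappa^2)\big(G_\mu(z)^2+G_\mu(-z)^2\big)\ge\frac{(4-\kappa^2)^2}{16}.\tag{8}
$$

*Proof.* Let
$$
h_z(\lambda)=\frac{(z^2-\kappa^2)\lambda}{\kappa(z^2-\lambda^2)}.
$$
By (6), $\mathcal D(\mu,h_z)=P_\mu(z)/(2\kappa)$. For $z<w$ we have $0\le h_z\le h_w\le1$ on $[0,\kappa]$, and both functions equal $1$ at $\kappa$. Thus $|2h_z-h_w|\le1$ on $[-\kappa,\kappa]$, with value $1$ at $\kappa$.

Suppose $\mu$ violates (7) at $z,w$. For small $t>0$, the function $h=2h_z-h_w+t\lambda$ satisfies $\mathcal D(\mu,h)<0$. Also $h'(\kappa)>0$ and $|h(\lambda)|<h(\kappa)$ for $|\lambda|<\kappa$. Multiplying by an even cutoff, supported in $(-z,z)$ and equal to $1$ near $[-\kappa,\kappa]$, makes $h$ admissible.

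Let $\mathcal S_\delta$ be the set of probability measures on $[-\kappa-2\delta,\kappa+2\delta]$ at distance at least $\gamma$ from $\mathcal M_\kappa$. These compact sets decrease to $\mathcal S_0$ as $\delta\downarrow0$. The open sets $\{\mathcal D(\cdot,h)<-u\}$, with $h$ admissible and $u>0$, cover $\mathcal S_0$. Hence finitely many of them cover $\mathcal S_\delta$ for small $\delta$. Apply Theorem 2 to these finitely many functions, and decrease $\delta$ so that $3\delta/\theta<u$ for each. This proves the first assertion.

Completing squares gives $Q_\mu(w)\ge2-w^2/2$. Taking $w^2=(4+\kappa^2)/2$ in (7) yields
$$
P_\mu(z)\ge(4-\kappa^2)^2/16\qquad(\kappa<z<w).\tag{9}
$$
Since $Q_\mu\le a^2+b^2+2$, this implies (8). ∎

### 3.4 Separating hard edges from free convolutions

**Theorem 4.** *There are $c_*,\varepsilon_*>0$, depending only on $\kappa$, such that for all $\mu\in\mathcal M_\kappa$, all probability measures $\nu$ and all $0<\varepsilon\le\varepsilon_*$,*
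$$
\mathcal W_2(\mu,\nu\boxplus\sigma_\varepsilon)\ge c_*\varepsilon^{5/6}.
$$

*Proof.* We compare the smoothed edge density at two scales. For any probability measure $\pi$, put
$$
\rho_\pi(\eta)=-\operatorname{Im}G_\pi(\kappa+i\eta)-\operatorname{Im}G_\pi(-\kappa+i\eta).
$$

*The hard edge.* Let $m$ be the sum of the images of $\mu$ under $\lambda\mapsto\kappa-\lambda$ and $\lambda\mapsto\kappa+\lambda$. Let $s(\eta)$ be the value of $a+b$ at $z=\kappa+\eta$. Then
$$
s(\eta)=\int\frac{dm(y)}{y+\eta},\qquad \rho_\mu(\eta)=\int\frac{\eta\,dm(y)}{y^2+\eta^2}.
$$
For $z\le2$ we have $s^2/2-2s\le Q_\mu\le s^2+2$. By (9), there is $\eta_0>0$ such that for $\eta\le\eta_0$,
$$
s(\eta)\ge\max(8,c\eta^{-1/2}),\qquad s(\eta)^2/4\le Q_\mu(\kappa+\eta)\le2s(\eta)^2.
$$
Now (7) gives $s(L\eta)\le4L^{-1/2}s(\eta)$ whenever $L\ge1$ and $L\eta\le\eta_0$. Comparing integrands for $y\ge0$ shows that
$$
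\frac{s(\eta)-s(64\eta)}{64}\le\rho_\mu(\eta)\le2s(\eta).
$$
Fix $L=2^{22}$ and suppose $L\eta\le\eta_0$. Then $\rho_\mu(\eta)\ge s(\eta)/128$ and $\rho_\mu(L\eta)\le s(\eta)/256$. Hence
$$
\rho_\mu(\eta)-\rho_\mu(L\eta)\ge s(\eta)/256.\tag{10}
$$

*The free convolution.* Let $\pi=\nu\boxplus\sigma_\varepsilon$. By (2), $\omega'=(1+\varepsilon G_\nu'(\omega))^{-1}$ and $|\varepsilon G_\nu'(\omega)|<1$. So $\operatorname{Re}\omega'>0$, and $\operatorname{Im}\omega(E+i\eta)=\eta-\varepsilon\operatorname{Im}G_\pi(E+i\eta)$ increases with $\eta$. Therefore
$$
\rho_\pi(\eta)-\rho_\pi(L\eta)\le2L\eta/\varepsilon.\tag{11}
$$

*Comparison.* Coupling $\mu$ with $\pi$ and applying Cauchy–Schwarz gives
$$
|G_\mu(\zeta)-G_\pi(\zeta)|\le\mathcal W_2(\mu,\pi)\,(\operatorname{Im}\zeta)^{-3/2}\,(-\operatorname{Im}G_\mu(\zeta))^{1/2}.
$$
Use this at the four points occurring in (10) and (11). It follows that
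$$
s(\eta)/256\le2L\eta/\varepsilon+6\,\mathcal W_2(\mu,\pi)\,s(\eta)^{1/2}\eta^{-3/2}.
$$
Choose $\eta$ so that $\eta/s(\eta)=\varepsilon/(1024L)$, which is possible by continuity. Since $s(\eta)\le2/\eta$, we have $L\eta\le\eta_0$ for small $\varepsilon$, uniformly in $\mu$. Since $s(\eta)\ge c\eta^{-1/2}$, we have $\eta\ge c\varepsilon^{2/3}$. Thus
$$
\mathcal W_2(\mu,\pi)\ge c\,s(\eta)^{1/2}\eta^{3/2}=c'\eta^2\varepsilon^{-1/2}\ge c_*\varepsilon^{5/6}.\qquad∎
$$

## 4 Negative Hopfield model as a strict upper bound

Take $\mathcal X=\mathbb B^n$. In our normalization, the proxy of [20] is $\kappa_n^-=2\,\mathbb E\min_x|W(x)|$, up to $o(1)$. That paper suggests that the proxy bounds the optimum from above for all $\alpha$. Rotational invariance, used in the same way in [14], gives this bound. Theorem 3 makes it strict.

**Corollary 1.** *For every $\alpha>0$, $\liminf(\kappa_n^--\kappa_n)>0$.*

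*Proof.* Let $x^*$ be the minimizer of $|W(x)|$ with positive first coordinate. It is unchanged when one orthogonal transformation of the space of symmetric matrices is applied to all the $A_i$. So $W(x^*)/|W(x^*)|$ has the law of $A_1/|A_1|$. Its length $|W(x^*)|$ concentrates by (F1). Hence $\|W(x^*)\|=\kappa_n^-+o(1)$ in probability, and $\mu_{x^*}$ is asymptotically semicircular on $[-\kappa_n^-,\kappa_n^-]$.

In particular, $\kappa_n^-\ge\kappa_n-o(1)$. If both had the same limit $\kappa$ along a subsequence, Theorem 3 would place a semicircle law in $\mathcal M_\kappa$. Its Stieltjes transform is bounded, contradicting (8). ∎

## 5 Algorithmic aspects

### 5.1 Spectral barriers

Fix $0<\varepsilon\le1/16$. Let $H=H(8\varepsilon)$ be the binary entropy of $8\varepsilon$, with natural logarithms. Put
$$
k=\lceil1/H\rceil,\qquad N=(1+\varepsilon^{-1/2})^k,
$$
so that $1\le kH\le2$. A compact set $\mathcal C$ of probability measures on $[-2,2]$ is an *$\varepsilon$-barrier* if
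$$
\mathcal W_2(\mu,\nu_\varepsilon)^2\ge16\alpha\varepsilon H\qquad\text{for all }\mu\in\mathcal C\text{ and all }\nu\text{ with }I(\nu)\le4\alpha.\tag{12}
$$
We call $x\in\mathbb B^n$ a *$\mathcal C$-signing* of an instance if $\mu_x\in\mathcal C$. A sequence of unit vectors is *$\varepsilon$-independent* if each is at distance at least $\sqrt\varepsilon$ from the span of its predecessors.

**Theorem 5.** *Let $\mathcal C$ be an $\varepsilon$-barrier.*

*(a) Let $\xi^1,\dots,\xi^k$ be $\varepsilon$-independent, and put $S^j=\sum_i\xi^j_iZ_i$ with independent GOE matrices $Z_i$. Uniformly in these vectors,*
$$
\mathbb P(\mu_{S^j}\in\mathcal C\text{ for all }j)\le e^{-(4-o(1))n}.
$$

*(b) Consider $M$ instances $\sqrt\varrho\,\mathcal A+\sqrt{1-\varrho}\,\mathcal A'_j$, where $\varrho\in[0,1]$ and $\mathcal A,\mathcal A'_1,\dots,\mathcal A'_M$ are independent. With probability at least $1-M^ke^{-n}$, every Hamming ball of radius $8\varepsilon$ has the following properties.*

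- *It contains at most $N$ points at pairwise distance at least $4\varepsilon$, each a $\mathcal C$-signing of some instance.*
- *If $\varrho\le1-\varepsilon$, fewer than $k$ of the instances have a $\mathcal C$-signing in it.*

*Proof.* (a) By Gram–Schmidt, $S^j$ is a combination of its predecessors plus independent GOE noise of variance at least $\varepsilon$. Splitting this noise on an enlarged probability space, write
$$
S^j=\sqrt{1-\varepsilon}\,B^j+\sqrt\varepsilon\,Y^j.
$$
Here $B^j$ and $Y^j$ are GOE, and $Y^j$ is independent of $(B^1,\dots,B^j,Y^1,\dots,Y^{j-1})$.

Call $B$ typical if $\mu_B$ is within Lévy distance $\gamma_d$ of the compact set $\{I\le4\alpha\}$. By (F2), we can choose $\gamma_d\to0$ so slowly that a GOE matrix is atypical with probability at most $e^{-(4-o(1))n}$.

For a fixed typical $B$, the function $f(Y)=\mathcal W_2(\mu_{\sqrt{1-\varepsilon}B+\sqrt\varepsilon Y},\mathcal C)$ is $\sqrt\varepsilon$-Lipschitz. We claim that $\mathbb Ef\ge(16\alpha\varepsilon H)^{1/2}-o(1)$, uniformly in $B$. Indeed, any sequence of typical matrices has a subsequence whose spectral measures converge to some $\nu$ with $I(\nu)\le4\alpha$. The claim then follows from (F4), (12) and weak lower semicontinuity of $\mathcal W_2(\cdot,\mathcal C)$.

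By (F1), $\mathbb P(f=0)\le e^{-(4H-o(1))n}$. Successive conditioning bounds the probability in (a) by $ke^{-(4-o(1))n}+e^{-(4kH-o(1))n}$, as required.

(b) Attach to a signing $x$ of instance $j$ the unit vector
$$
\xi(j,x)=(\sqrt\varrho\,e_0+\sqrt{1-\varrho}\,e_j)\otimes x.
$$
A ball has at most $e^{nH}$ points. So there are at most $2^n(Me^{nH})^k\le M^ke^{(2+\log2)n}$ choices of a ball and $k$ pairs $(j,x)$ with $x$ in it. By (a), with probability at least $1-M^ke^{-n}$, no ball contains $k$ $\mathcal C$-signings with $\varepsilon$-independent vectors.

Assume this event and fix a ball. Taking a maximal $\varepsilon$-independent sequence shows that the vectors of all its $\mathcal C$-signings lie within $\sqrt\varepsilon$ of a subspace of dimension less than $k$. If $d_H(x,x')\ge4\varepsilon$, then $\xi(j,x)\cdot\xi(j',x')\le1-8\varepsilon$, so the two vectors are at least $4\sqrt\varepsilon$ apart. Their projections to the subspace are at least $2\sqrt\varepsilon$ apart and lie in its unit ball. Comparing volumes gives the bound $N$.

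Finally, $\xi(j,x)$ has component $\sqrt{1-\varrho}$ along $e_j\otimes x$, which is orthogonal to all vectors from other instances. If $\varrho\le1-\varepsilon$, vectors from $k$ distinct instances are therefore $\varepsilon$-independent. This gives the second property. ∎

### 5.2 From barriers to hardness

**Theorem 6.** *Let $\mathcal C$ be an $\varepsilon$-barrier, and let $p$ be the probability that an algorithm outputs a $\mathcal C$-signing. For large $d$, uniformly over algorithms and $t\in(0,1]$,*
$$
p^2\le q(t,4\varepsilon)+Ne^{-tn/(9k)}.\tag{13}
$$
*If the algorithm is online, then $p\le e^{-n/k}$.*

*Proof.* By Jensen's inequality it suffices to treat a fixed seed. The bound (13) is trivial when $tn<1$, so assume $tn\ge1$. Let $K$ be the smallest even integer with $K\ge\varepsilon/t$. Then $K\le3/t\le3n$.

Run $K$ steps of the stationary Markov chain with transition $\mathcal A\mapsto\mathcal A^t$. Call the chain *good* if all its outputs are $\mathcal C$-signings and consecutive outputs are within distance $4\varepsilon$.

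Let $T$ be the transition operator with its kernel restricted to pairs meeting these conditions. It is self-adjoint on Gaussian $L^2$. The Hermite expansion shows that both outputs of a pair are $\mathcal C$-signings with probability at least $p^2$. Thus $(1,T1)\ge(p^2-q(t,4\varepsilon))_+$. Since $K$ is even, the spectral theorem and Jensen's inequality give
$$
\mathbb P(\text{good})=(1,T^K1)\ge\big(p^2-q(t,4\varepsilon)\big)_+^K.\tag{14}
$$

Now run $M=\lfloor e^{n/(2k)}\rfloor$ chains independently from one common initial instance. At step $\ell$ they have the form in Theorem 5(b), with $\varrho=e^{-2\ell t}$. With probability at least $1-Ke^{-n/2}$, its conclusions hold at all steps $1,\dots,K$.

On this event, let $\mathcal N_\ell$ be a maximal $4\varepsilon$-separated subset of the outputs of good chains at step $\ell$. We have $|\mathcal N_0|\le1$. Every point of $\mathcal N_{\ell+1}$ is within $8\varepsilon$ of $\mathcal N_\ell$, so $|\mathcal N_{\ell+1}|\le N|\mathcal N_\ell|$. At the last step $\varrho\le e^{-2\varepsilon}\le1-\varepsilon$. Hence fewer than $k$ good chains end within $4\varepsilon$ of any one point of $\mathcal N_K$.

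There are therefore at most $kN^K$ good chains on this event. Taking expectations,
$$
\mathbb P(\text{good})\le kN^K/M+Ke^{-n/2}\le N^Ke^{-n/(3k)}.
$$
Combining this with (14) and taking $K$-th roots proves (13).

For an online algorithm, let $m=\lceil\varepsilon n\rceil$. Take $k$ instances that share their first $n-m$ matrices and are otherwise independent. By Jensen's inequality, all $k$ outputs are $\mathcal C$-signings with probability at least $p^k$. The outputs agree in their first $n-m$ coordinates, which leaves at most $2^{n+km}\le e^{(2+\log2)n}$ possible tuples. The independent last blocks make the coefficient vectors of each tuple $\varepsilon$-independent. Theorem 5(a) gives $p^k\le e^{-n}$. ∎

### 5.3 Computational gap – general $\alpha$

The following is the main result.

**Theorem 7.** *Let $\alpha\in(0,\infty)$. Let $\mathcal X=\mathbb B^n$, or more generally let $\mathcal X$ be any sequence of subsets with $\limsup\kappa_n<2$. There are $\delta,r,c,C>0$ such that for large $d$, every algorithm and every $t\in(0,1]$ satisfy*
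$$
\mathbb P(\hat x\text{ is }\delta\text{-optimal})^2\le q(t,r)+Ce^{-ctn}+Ce^{-cd}.
$$
*For online algorithms, $\mathbb P(\hat x\text{ is }\delta\text{-optimal})\le Ce^{-cd}$. In particular, stable algorithms, online algorithms and rounded polynomials of degree $o(n)$ find a $\delta$-optimal signing with probability tending to zero.*

*Proof.* First suppose $\kappa_n\to\kappa\in(0,2)$. Define
$$
\mathcal C_\varepsilon=\big\{\mu\text{ on }[-2,2]:\ \mathcal W_2(\mu,\mathcal M_\kappa)\le\tfrac12c_*\varepsilon^{5/6}\big\}.
$$
By Theorem 4, the left side of (12) is at least $\frac14c_*^2\varepsilon^{5/3}$ on this set. The right side is $O(\alpha\varepsilon^2\log(1/\varepsilon))$. So there is $\varepsilon_1>0$ such that $\mathcal C_\varepsilon$ is an $\varepsilon$-barrier for every $\varepsilon\le\varepsilon_1$.

By Theorem 3, for some $\delta>0$ all $\delta$-optimal signings are $\mathcal C_{\varepsilon_1}$-signings, except with probability $e^{-cd}$. Theorem 6 now gives both bounds, with $r=4\varepsilon_1$.

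In general, suppose the theorem is false. For each $j$, choose a dimension $d_j\ge j$ in which it fails with $\delta=r=c=1/j$ and $C=j$. By (F3) and the assumption, $\kappa_n$ converges to a point of $(0,2)$ along a subsequence of these dimensions. This contradicts the case just proved. ∎

The same barriers describe the geometry near the optimum.

**Corollary 2.** *Suppose $\kappa_n\to\kappa\in(0,2)$. There is $r_0>0$ such that for every $r>0$ there are $\delta>0$ and $N_r<\infty$ with the following property. With probability $1-o(1)$, the $\delta$-optimal signings in every Hamming ball of radius $r_0$ can be covered by $N_r$ balls of radius $r$.*

*Proof.* Take $r_0=8\varepsilon_1$. Fix $\varepsilon\le\varepsilon_1$, and apply Theorem 3 and Theorem 5(b) with $M=1$. For small $\delta$, the $\delta$-optimal signings in any ball of radius $8\varepsilon$ are covered by a bounded number of balls of radius $4\varepsilon$. Iterate over $\varepsilon=\varepsilon_1,\varepsilon_1/2,\dots$ until the radius is at most $r$, and take the smallest of the finitely many values of $\delta$. ∎

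## 6 Small $\alpha$ regime

In this section $\mathcal X=\mathbb B^n$, and the constants $c,C$ are absolute.

**Theorem 8.** *(a) For every $\alpha>0$,*
$$
c\min(\alpha^{1/3},1)\le\liminf(2-\kappa_n)\le\limsup(2-\kappa_n)\le(12\alpha\log2)^{1/3}.
$$
*(b) For sufficiently small $\alpha$, every stable or online algorithm satisfies, with probability $1-o(1)$,*
$$
\|W(\hat x)\|\ge2-C\big(\alpha^2\log(1/\alpha)\big)^{2/11}.
$$

Thus the gap has order exactly $\alpha^{1/3}$ as $\alpha\to0$. These algorithms obtain at most a fraction $\alpha^{1/33+o(1)}$ of the optimal gain over random signs.

### 6.1 Bounding the optimal gain

*Proof of Theorem 8(a).* The upper bound is (F3). For the lower bound, pass to a subsequence on which $2-\kappa_n\to\Delta_0\ge0$. Let $L\ge2$ be an absolute constant to be chosen. We may assume $\Delta_0<1/L$. Fix $\Delta\in(\Delta_0,1/L)$, and use the Gibbs measure with
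$$
F=\|\cdot\|,\qquad\beta=\frac{\alpha}{17\Delta}.
$$
Let $\mathcal K$ be its relative entropy with respect to the uniform measure on $\mathbb B^n$. Jensen's inequality for the partition function gives
$$
\mathbb E\mathcal K\le\tfrac12\beta d^2(\mathbb E\|A_1\|-\kappa_n)\le\tfrac12\beta\Delta d^2.\tag{15}
$$
For two uniform signings, $\mathbb Ee^{nR^2/4}\le\sqrt2$. The entropy inequality therefore gives $n\langle R^2\rangle/4\le2\mathcal K+1$. Thus $\mathbb E\langle R^2\rangle\le4/17+o(1)$, and $\mathbb E\langle1-|R|\rangle\ge1/2$.

The Gibbs weights decrease with the norm, so the Gibbs mass of $\{\|W(x)\|>2+\Delta\}$ is at most its uniform mass. Together with concentration of the optimum, this puts $\|W^1\|$ and $\|W^2\|$ in $[2-\Delta,2+\Delta]$ with probability $1-o(1)$.

Put $\eta=L\Delta<1$ and $z=2+\eta$. Choose an odd $h\in C_c^\infty$ that equals $(z-\lambda)^{-1}-(z+\lambda)^{-1}$ for $|\lambda|\le2+\eta/2$. It satisfies (4) for $u\in[2-\Delta,2+\Delta]$ with $s_0=1/(3\eta)$. The derivation of (5) applies, and (3) gives
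$$
\mathbb E\langle\mathcal D(\mu_{x^1},h)\rangle\ge\frac\beta{6\eta}-o(1).\tag{16}
$$

We now bound the left side from above. Let $f(\lambda)=(\eta/2+|\lambda-2-\eta/2|)^{-1}$, which equals $(z-\lambda)^{-1}$ for $\lambda\le2+\eta/2$. Put $u_\pm(\mu)=\int f(\pm\lambda)\,d(\mu-\sigma)(\lambda)$. When $\mu$ is supported in $[-2-\eta/2,2+\eta/2]$, equation (6) and the quadratic equation for $G_\sigma$ give
$$
\mathcal D(\mu,h)=\sum_\pm\big(u_\pm^2-u_\pm\sqrt{z^2-4}\big).
$$
By (1), the bounded continuous functions $c\eta^2u_\pm^2$ are at most $I$. Varadhan's lemma gives $\log\mathbb E\exp(cd^2\eta^2u_\pm(\mu_{A_1})^2)=o(d^2)$. The entropy inequality, Jensen's inequality and (15) then give
$$
\mathbb E\langle u_\pm(\mu_{x^1})^2\rangle\le C\beta\Delta/\eta^2+o(1).
$$
Insert this in (16), use $z^2-4\le5\eta$, multiply by $\eta$ and let $d\to\infty$. The result is
$$
\beta/6\le C\beta/L+C\Delta\sqrt{L\beta},
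$$
where $C$ does not depend on $L$. Choose $L=\max(2,12C)$. Then $\beta\le C'\Delta^2$, that is, $\alpha\le17C'\Delta^3$. Letting $\Delta\downarrow\Delta_0$ completes the proof. ∎

### 6.2 Bounding the algorithmic gain

*Proof of Theorem 8(b).* We first show that a small amount of noise restores the semicircular edge. Let $K_0$ be a large absolute constant, and suppose
$$
0<\delta\le\alpha^{1/3},\qquad\varepsilon=K_0\sqrt\alpha/\delta\le1/16,\qquad I(\nu)\le4\alpha.
$$
These conditions imply $\varepsilon^2\ge K_0^2\delta$. We claim that
$$
\nu_\varepsilon([2-\delta/2,\,2])\ge c\,\delta^{3/2}.\tag{17}
$$

For $\operatorname{Im}\zeta>0$, put
$$
G=G_{\nu_\varepsilon}(\zeta),\quad \vartheta=\sqrt{1-\varepsilon},\quad w=\frac{\zeta-\varepsilon G}\vartheta,\quad u=\frac{G_\sigma(w)}\vartheta,\quad v=G-u.
$$
By (2), $G=G_\nu(w)/\vartheta$ and $\int|w-\lambda|^{-2}d\nu\le1/\varepsilon$. Since $w=G_\sigma(w)+1/G_\sigma(w)$, we obtain
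$$
\zeta=u+1/u+\varepsilon v,\qquad \operatorname{Im}u<0.\tag{18}
$$
We will also use the identity
$$
m+1/m-2\cos\varphi=(m-e^{i\varphi})(m-e^{-i\varphi})/m.\tag{19}
$$
It shows that $m+1/m$ is at distance at least $(1-|m|)^2/|m|$ from $[-2,2]$.

*Bounding $v$ when $|u|\le1+\varepsilon/4$.* In this case $|G_\sigma(w)|\le1-\varepsilon/4$. So $w$ is at distance at least $y=\varepsilon^2/16$ from $[-2,2]$. Let $\chi$ equal $1$ for $|\lambda|\le2+y/4$, vanish for $|\lambda|\ge2+y/2$, and be linear in between.

The function $f=\chi/(w-\lambda)$ has $\|f\|_{L^2}^2\le C/y$ and $\|f'\|_{L^2}^2\le C/y^3$. By (1), $|\int f\,d(\nu-\sigma)|\le C\sqrt\alpha/y$. By Cauchy–Schwarz and the tail bound in (1),
$$
\Big|\int\frac{1-\chi}{w-\lambda}\,d\nu\Big|\le\big(C\alpha y^{-3/2}/\varepsilon\big)^{1/2}.
$$
Both terms are at most $C\sqrt\alpha/\varepsilon^2$. Hence
$$
\varepsilon|v|\le C\delta/K_0,\qquad |v|\le C\sqrt\delta/K_0^2.\tag{20}
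$$

*Keeping $u$ in this range.* Let $\zeta=E+i\eta$ with $E\in[2-\delta/2,2-\delta/4]$. As $\eta\to\infty$, we have $u\to0$. Suppose $|u|=1+\varepsilon/4$ for some $\eta>0$. Then $\operatorname{Im}(u+1/u)<0$, so (18) gives $\eta\le\varepsilon|v|$. By (20),
$$
|u+1/u-E|\le2\varepsilon|v|\le2C\varepsilon^2/K_0^3.
$$
By (19), the left side is at least $\varepsilon^2/17$. This is impossible for large $K_0$. By continuity, $|u|<1+\varepsilon/4$ and (20) hold for all $\eta>0$.

*Reading off the density.* Write $E=2\cos\varphi$ with $\varphi\in(0,\pi/2)$, so that $\sin\varphi\ge\sqrt\delta/3$. For $\eta\le\delta/K_0$, equations (18)–(20) give
$$
|u-e^{i\varphi}|\,|u-e^{-i\varphi}|\le C\delta/K_0.
$$
Since $\operatorname{Im}u<0$, the first factor is at least $\sin\varphi$. So the second is at most $C\sqrt\delta/K_0$. With (20), this gives $-\operatorname{Im}G\ge\sqrt\delta/4$ for large $K_0$. Stieltjes inversion proves (17).

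Now let $\mathcal C$ be the set of all probability measures on $[-2+\delta,2-\delta]$. By (17), $\mathcal W_2(\mu,\nu_\varepsilon)^2\ge c\delta^{7/2}$ for every $\mu\in\mathcal C$. Since $\varepsilon\ge\alpha^{1/6}$, the right side of (12) is at most
$$
C\alpha\varepsilon^2\log(1/\varepsilon)\le C'\alpha^2\delta^{-2}\log(1/\alpha).
$$
So $\mathcal C$ is an $\varepsilon$-barrier for $\delta=C''(\alpha^2\log(1/\alpha))^{2/11}$ with $C''$ large. For small $\alpha$, this choice satisfies $\delta\le\alpha^{1/3}$ and $\varepsilon\le1/16$. Theorem 6 completes the proof. ∎

## 7 Conclusion

Near-optimal signings of GOE matrices have a hard spectral edge. Producing such an edge in the presence of noise of variance $\varepsilon$ costs at least order $\varepsilon^{2/3}d^2$ in log-probability. Nearby signings supply entropy only of order $\varepsilon\log(1/\varepsilon)\,n$. This mismatch gives a gap for stable and online algorithms at every aspect ratio, so the gapless regime considered in [20] does not occur for these classes. The gap does tend to zero as $\alpha\to0$, but it then accounts for almost all of the possible improvement over random signs.

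Several questions remain open. Our results do not cover all polynomial-time algorithms, and we do not claim that the hand-tuned algorithm of [20] is stable. Corollary 2 is weaker than isolation of individual solutions, so it answers Maillard's freezing question only in part. The constant $\delta$ in Theorem 7 is not explicit, and we do not expect the exponent $4/11$ in Theorem 8(b) to be sharp.
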